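# Target-Set Certification with Many Strata: Anytime-Valid Designs for Law-Invariant Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conclusion from a stratified study is robust if it survives every plausible reweighting of the strata. Natural sets of reweightings have too many extreme points to monitor separately, and there may be more strata than observations. We study all law-invariant sets, for bounded outcomes and strata that can be sampled repeatedly. One sampling design gives anytime-valid intervals for the worst-case weighted mean over every such set simultaneously, with widths that do not depend on the number of strata. For each set we give an explicit quantity $T(\varepsilon)$ such that the worst-case budget for certifying a gap $\varepsilon$ at level $\alpha\le0.1$ is $T(\varepsilon)\log(1/\alpha)$, up to constant rescalings of $\varepsilon$ and a factor $O(\log^3T)$. The factor falls to $O(\log T)$ when $\log(1/\alpha)\ge\log^2T$. A budget independent of the number of strata exists at every gap exactly when the permitted likelihood ratios are uniformly integrable. The last logarithm cannot be removed in general. For a chi-square ball of fixed radius at least one, small $\varepsilon$, and $\log(1/\alpha)\ge\log^2(1/\varepsilon)$, the optimal budget has order $\varepsilon^{-2}\log(1/\varepsilon)\log(1/\alpha)$. Designs that ignore the outcomes then need exactly one more factor of $\log(1/\varepsilon)$.

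## 1. Introduction

An evaluation that averages over prompts, tasks, or sites reports a weighted mean, and its weights are seldom beyond dispute. A stronger claim is that the comparison keeps its sign under every weighting in a stated set. Hait (2026) organizes the sequential version of this problem by the guarantee required. One architecture runs a pooled confidence sequence for each of $M$ prespecified targets. Another keeps a confidence sequence for each of the $J$ strata. The first is economical when $M$ is small, and the second when $J$ is small.

Neither condition need hold for the usual descriptions of a shift in composition. A likelihood-ratio cap has exponentially many vertices, and a divergence ball has a continuum of extreme points. If every prompt is its own stratum, $J$ may exceed the budget. The question is then whether robustness can be certified without visiting most strata, and at what cost.

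The worst-case gap is a nonsmooth functional of the distribution of stratum means, and those means are never observed exactly. Sampling many strata once reveals only their average. Sampling a few strata accurately misses rare ones. Multilevel simulation balances these demands for particular functionals, including expected shortfall (Giles and Haji-Ali 2019). We treat the whole class of law-invariant target sets, with outcomes in $[-1,1]$ and no smoothness or density assumption.

1. First, we construct one design whose intervals hold at all times and for all law-invariant target sets at once (Theorem 3.1). The set may be chosen after the data are seen, and the widths do not involve $J$.

2. Second, we prove a lower bound for every such set. It determines the worst-case budget up to logarithmic factors and constant rescalings of the gap, and it identifies the sets whose budget is bounded in $J$ (Theorem 4.1 and Corollary 4.2).

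3. Third, at small error levels the design loses only one logarithm against that bound. Chi-square balls show that this logarithm is necessary, and that outcome-independent designs lose a second one (Theorem 4.3).

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

## 2. Law-invariant target sets

### 2.1 Sampling model

Stratum $j\in\{1,\dots,J\}$ has a known reference weight $p_j>0$ and an unknown mean $\delta_j$. Write $P=(p_j)$. At time $t$ the evaluator selects a stratum $A_t$ and then observes $D_t\in[-1,1]$, with

$$\mathbb E(D_t\mid\mathcal H_t^-)=\delta_{A_t}.$$

Here $\mathcal H_t^-$ contains $A_t$, the earlier observations, and the random numbers used so far. A design is *preassigned* if the sequence $(A_t)$ depends only on private randomness.

We round $D_t$ to $X_t\in\{-1,1\}$, setting $X_t=1$ with probability $(1+D_t)/2$. Successive rounded observations from stratum $j$ then behave as independent coins with mean $\delta_j$. Our designs use only these coins.

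### 2.2 The robust gap

A target $Q=(q_j)$ has gap $\Delta_Q=\sum_jq_j\delta_j$. Let $\Phi$ be any nonempty family of nonincreasing probability densities on $(0,1)$. The *law-invariant target set* $\mathcal Q_\Phi$ consists of the probability vectors $Q$ for which some $\phi\in\Phi$ satisfies

$$Q(S)\le\int_0^{P(S)}\phi(u)\,du\qquad\text{for every set }S\text{ of strata}.$$

By the standard majorization theorems, this class contains every ball $\{\sum_jp_jf(q_j/p_j)\le\rho\}$ with $f$ convex: take $\Phi=\{\phi:\int f(\phi)\le\rho\}$. When $P$ is uniform, it contains every convex target set that is unchanged by relabeling the strata.

Let $G$ be the law of $\delta_A$ when $A\sim P$. We also write $G$ for its distribution function and $G^{-1}$ for its quantile function.

**Proposition 2.1 (Quantile form of the robust gap).**

$$\inf_{Q\in\mathcal Q_\Phi}\Delta_Q=\theta_\Phi(G):=\inf_{\phi\in\Phi}\int_0^1G^{-1}(u)\phi(u)\,du.$$

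This is the familiar representation of a law-invariant coherent risk measure (Kusuoka 2001). A short proof is given in Appendix A.

### 2.3 Sensitivity and certification cost

Define

$$\omega_\Phi(v)=\sup\Big\{\int_0^1\phi y:\ \phi\in\Phi,\ 0\le y\le1,\ \int_0^1y^2\le v\Big\},\qquad T_\Phi(\varepsilon)=\sup\{1/v:\omega_\Phi(v)>\varepsilon\}.$$

Thus $\omega_\Phi(v)$ measures how far a bounded perturbation of mean square $v$ can move the robust gap. Rescaling $y$, and taking $y$ constant, give

$$\omega_\Phi(bv)\le\sqrt b\,\omega_\Phi(v)\quad(b\ge1),\qquad\omega_\Phi(v)\ge\min(1,\sqrt v).\tag{2.1}$$

Let $n_\Phi(\varepsilon,\alpha)$ be the least budget $n$ for which, for every $J$ and $P$, some procedure takes at most $n$ observations and certifies positivity

- with probability at most $\alpha$ whenever $\theta_\Phi\le0$;
- with probability at least $1/2$ whenever $\theta_\Phi\ge\varepsilon$.

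Let $n_\Phi^{\rm pre}$ be the same quantity for preassigned designs. By truncation at twice the mean, lower bounds on $n_\Phi$ also bound the worst-case expected duration of a power-one sequential test.

## 3. One design for all target sets

### 3.1 Anytime-valid intervals

**Theorem 3.1 (Simultaneous anytime-valid inference).** For every $J$, $P$, and $\alpha\in(0,1)$, there is a design, depending only on $P$ and $\alpha$, that produces intervals $\mathcal I_{\Phi,t}$ with the following properties.

(a) With probability at least $1-\alpha$, $\theta_\Phi(G)\in\mathcal I_{\Phi,t}$ for every $t$ and every $\Phi$.

(b) On every sample path, for every $t\ge2$ and every $\Phi$,

$$|\mathcal I_{\Phi,t}|\le C\,\omega_\Phi(v_t),\qquad v_t=\frac{\log t\,\{\log(1/\alpha)+\log^2t\}}{t}.\tag{3.1}$$

There is also a preassigned design satisfying (a) and (b) with $v_t$ replaced by $v_t\log t$.

The proof is completed in Appendix D. We first describe the design and state the three results on which the proof rests.

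### 3.2 Construction

For a law $G'$ on $[-1,1]$, define

$$H_{G'}(\kappa)=\int(\kappa-d)_+\,G'(\mathrm dd),\qquad I_{G'}(u)=\int_0^uG'^{-1}.$$

We use the duality of Rockafellar and Uryasev (2000):

$$I_{G'}(u)=\max_{\kappa\in\mathbb R}\{u\kappa-H_{G'}(\kappa)\},\quad\text{with a maximizer in }[-1,1].\tag{3.2}$$

The design estimates $H_G$ at several resolutions. It runs stages $L=2,3,\dots$ on fresh observations. In stage $L$, put

$$h_l=4^{-l},\quad N=16^L,\quad N_l=Nh_l^2,\quad m=\lceil4\log(1/\alpha)+20L^2\rceil,\quad\mathcal K=h_L\mathbb Z\cap[-1,1].$$

The universal constants $\lambda$, $C_*$, and $K\ge3$ below are fixed in Appendices B and C.

**Step 1: pilot.** For each $l=1,\dots,L$, draw $\lceil mN_l/L\rceil$ strata independently from $P$. From each, take the mean $\tilde\delta$ of $128Lh_l^{-2}$ coins. For $\kappa\in\mathcal K$, put $\tilde z=(\kappa-\tilde\delta)/h_l$. Let $\hat g_l(\kappa)$ and $\hat w_l(\kappa)$ be the respective averages, over these strata, of

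$$\mathbf 1\{\tilde z\ge5/4\}\qquad\text{and}\qquad e^{\tilde z-5/4}\,\mathbf 1\{\tilde z<5/4\}.$$

With $\eta_l=3L/N_l$, and with division by zero read as $+\infty$, set

$$s_l(\kappa)=\log\Big(e+L\min\Big\{N_l,\ \frac{\hat w_l(\kappa)+\eta_l}{(\hat g_l(\kappa)-\eta_l)_+}\Big\}\Big).\tag{3.3}$$

**Step 2: gates.** A level-$l$ gate is a triangular sequential test (Anderson 1960) of whether a stratum mean lies well below $\kappa$. Given coins $X_1,X_2,\dots$ from that stratum, put $S_t=\sum_{i\le t}(\kappa-X_i)$. Stop at the first time that

$$S_t\ge2h_lt+s_l(\kappa)/h_l\qquad\text{or}\qquad S_t\le3h_lt-1/h_l.\tag{3.4}$$

Set $B_l(\kappa)=1$ if the first inequality then holds, and $B_l(\kappa)=0$ otherwise. The gate stops by time $\lceil\{s_l(\kappa)+1\}h_l^{-2}\rceil$. The gates for all $\kappa\in\mathcal K$ share one coin sequence, which continues until all have stopped. Put $B_0\equiv0$.

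**Step 3: replicates.** A level-$l$ episode draws one stratum from $P$. On three separate sets of coins it obtains the gates $B_l$, the gates $B'_{l-1}$ of level $l-1$, and the mean $\bar X$ of $h_l^{-2}$ coins. Its score is

$$Z_l(\kappa)=(\kappa-\bar X)\{B_l(\kappa)-B'_{l-1}(\kappa)\}.$$

A replicate consists of $N_l$ independent episodes at each level $l=1,\dots,L$. Write $\bar Z_l$ and $\bar B_l$ for averages over its level-$l$ episodes.

A *selection* $\boldsymbol\kappa$ consists of a set $S\subseteq\{1,\dots,L-1\}$ and one threshold $\kappa_k\in\mathcal K$ for each $k\in S$. Its statistic is

$$U(\boldsymbol\kappa)=\sum_{k\in S}h_k\Big\{\sum_{l=1}^k\bar Z_l(\kappa_k)+\lambda h_k\bar B_{k+1}(\kappa_k)\Big\}.\tag{3.5}$$

A replicate that would exceed $16C_*NL$ observations is interrupted and returns $U\equiv0$. Run $m$ replicates, and let $\hat U(\boldsymbol\kappa)$ be their median.

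**Step 4: confidence set.** Let $\mathcal C_L$ contain the laws $G'$ on $[-1,1]$ such that, for every selection,

$$\sum_{k\in S}h_kH_{G'}(\kappa_k-Kh_k)-\frac KN\ \le\ \hat U(\boldsymbol\kappa)\ \le\ \sum_{k\in S}h_kH_{G'}(\kappa_k+Kh_k)+\frac KN.\tag{3.6}$$

The interval $\mathcal I_{\Phi,t}$ is the closed convex hull of $\theta_\Phi(\mathcal C_L)$ for the last completed stage. It is $[-1,1]$ before any stage is complete, and $\{0\}$ if $\mathcal C_L$ is empty.

### 3.3 Calibration, coverage, and diameter

Condition on the pilot. Let $a_l(\kappa,\delta)$ be the probability that $B_l(\kappa)=1$ in a stratum with mean $\delta$. With $\delta\sim G$ and $z_l=(\kappa-\delta)/h_l$, define

$$g_l(\kappa)=\mathbb P(z_l\ge1),\qquad f_l(\kappa)=\mathbb E\big[(1+z_l^4)\,a_l(\kappa,\delta)\,\mathbf 1\{z_l<1\}\big].$$

The first quantity is the mass that lies well below the threshold. The second is a weighted false-alarm rate.

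**Lemma 3.2 (Pilot calibration).** There are universal constants $C_F$ and $C_*$ such that, with probability at least $1-4Le^{3L-m}$, the pilot has both of these properties:

(i) $f_l(\kappa)\le(C_F/L)\{g_l(\kappa)+1/N_l\}$ for all $1\le l\le L$ and $\kappa\in\mathcal K$.

(ii) An uninterrupted replicate uses at most $C_*NL$ observations in expectation.

A proof is given in Appendix B. Suppressing false alarms at every threshold would cost another factor $L$. Equation (3.3) demands extra evidence only where much mass sits just above the threshold. For a typical stratum, the extra cost summed over all levels is $O(L)$.

**Proposition 3.3 (Coverage).** $\mathbb P(G\in\mathcal C_L)\ge1-\alpha2^{-L}$.

A proof is given in Appendix C. The unknown variance of $U$ is absorbed by the horizontal shifts in Equation (3.6), so it need not be estimated.

**Proposition 3.4 (Diameter).** For any $G_1,G_2\in\mathcal C_L$ there is a function $y$ with $0\le y\le1$ and $\int_0^1y^2\le22/N$ such that

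$$I_{G_1}(u)-I_{G_2}(u)\le(2K+1)\int_0^uy\qquad(0\le u\le1).\tag{3.7}$$

A proof is given in Appendix D. The proposition says that the whole integrated quantile function is learned at a nearly parametric rate, in a sense strong enough to control every $\theta_\Phi$.

## 4. Information limits

### 4.1 Every law-invariant target set

**Theorem 4.1 (General lower bound).** For every $\Phi$, $0<\varepsilon<1/2$, and $\alpha\le0.1$,

$$n_\Phi(\varepsilon,\alpha)\ge c\,T_\Phi(2\varepsilon)\log(1/\alpha).$$

**Corollary 4.2 (Cost of robust certification).** Under the same conditions, with $T=T_\Phi(c\varepsilon)$,

$$c\,T_\Phi(2\varepsilon)\log(1/\alpha)\ \le\ n_\Phi(\varepsilon,\alpha)\ \le\ C\,T\log T\,\{\log(1/\alpha)+\log^2T\}.\tag{4.1}$$

The design of Theorem 3.1 attains the upper bound with power $1-\alpha$, without knowing $\varepsilon$ or $\Phi$. The upper bound holds for $n_\Phi^{\rm pre}$ with one more factor $\log T$. Moreover, $n_\Phi(\varepsilon,\alpha)$ is finite for all $\varepsilon\in(0,1/2)$ if and only if $\Phi$ is uniformly integrable.

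Proofs are given in Appendix E. Table 1 evaluates $T_\Phi$ for common sets; the calculations are in Appendix A.

**Table 1. Certification complexity of common target sets, with $w=dQ/dP$**

| Target set | $T_\Phi(\varepsilon)$ for $0<\varepsilon<1$ |
|---|---|
| Likelihood-ratio cap, $w\le1+\rho$ | $(1+\rho)/\varepsilon^2$ |
| Chi-square ball, $\mathbb E_P(w-1)^2\le\rho$ | $(1+\rho)/\varepsilon^2$ |
| $\lVert w\rVert_{L^r(P)}\le B$, with $1<r<2$ and $r'=r/(r-1)$ | between $\{(B-1)/\varepsilon\}^{r'}$ and $(B/\varepsilon)^{r'}$ |
| Kullback–Leibler ball, $\mathbb E_Pw\log w\le\rho$ | $\exp\{(1+o(1))\rho/\varepsilon\}$ as $\varepsilon\to0$ |
| Total-variation ball of radius $\rho\le1$ | $\infty$ for $\varepsilon<\rho$ |

### 4.2 The logarithm and the value of adaptive sampling

**Theorem 4.3 (Sharpness for chi-square balls).** Let $\Phi$ define the chi-square ball of radius $\rho\ge1$. For $\varepsilon\le1/16$ and $\alpha\le0.1$,

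$$n_\Phi(\varepsilon,\alpha)\ge\frac{c\rho}{\varepsilon^2}\log\frac1\varepsilon\,\log\frac1\alpha,\qquad n_\Phi^{\rm pre}(\varepsilon,\alpha)\ge\frac{c\rho}{\varepsilon^2}\log^2\frac1\varepsilon\,\log\frac1\alpha.$$

If also $\rho\le1/\varepsilon$ and $\log(1/\alpha)\ge\log^2(1/\varepsilon)$, both bounds are attained up to universal constants.

A proof is given in Appendix F. The sign can be reversed by many slightly harmful strata, by a few very harmful ones, or at any intermediate scale. Each scale requires its own sampling depth.

For comparison, take $P$ uniform, $J\ge1+\rho$, unit variances, and all means equal to $\varepsilon$. The Gaussian characteristic-time formula of Hait (2026, Section 6.13), maximized over the ball, then gives $2(1+\rho)/\varepsilon^2$. The extra logarithm is a many-strata cost that this formula does not register.

**Remark 4.4 (Why strata must be revisited).** For uniform $P$ and a chi-square ball, the range-minimizing pooled proposal of Hait (2026) is uniform. Under the conditions of Theorem 4.3, independent draws from that proposal require $n\ge\sqrt{J/2}$ for large $J$, whatever the analysis. The argument is at the end of Appendix F.

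## 5. Relation to robust evaluation, nested simulation, and mixture estimation

### 5.1 Distributionally robust evaluation

Duchi and Namkoong (2021) obtain minimax rates for power-divergence balls when losses are observed exactly. Table 1 shows that the same polynomial exponents persist when only noisy evaluations of the stratum means are available. Levy et al. (2020) use multilevel estimators for robust optimization, again with exact losses. Li, Namkoong, and Xia (2021) evaluate worst-case subpopulations by fitting a model for the conditional risk. Here repeated sampling takes the place of that model.

### 5.2 Nested simulation

The telescoping sum in Equation (3.5) is the multilevel Monte Carlo device (Giles 2015). The likelihood-ratio cap corresponds to expected shortfall, for which nearly or exactly root-$n$ methods exist under various assumptions (Giles and Haji-Ali 2019; Crépey, Frikha, and Louzi 2023; Liang et al. 2026). We claim no novelty for that case by itself.

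The closest work in technique is the preprint *Where Curvature Matters* (2027). It compares adaptive and preassigned estimation of nested expectations and also confines extra inner samples to the scenarios that need them. Our additions are the treatment of all law-invariant sets at once, the calibration in Equation (3.3) across all thresholds, and the characterization by $T_\Phi$. We know of no earlier characterization for this class under noisy evaluation.

### 5.3 Populations of coins and arms

Wang et al. (2022) estimate quantiles, trimmed means, and maxima of a population of arm means under regularity conditions. Lee and Valiant (2021) show that adaptive flipping saves a logarithm when estimating the fraction of positive coins. The preprint *Replication Counts* (2027) studies estimation of the distribution of means itself.

Our use of medians over a family of statistics follows the approach surveyed by Lugosi and Mendelson (2019). Equation (3.7) is related to the barycentric transport costs of Gozlan et al. (2017). The lower bounds use sequential change of measure (Kaufmann, Cappé, and Garivier 2016). Summing information over geometric scales is a known device; Meisami (2026) uses it for nonadaptive norm estimation in linear bandits.

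## 6. Limitations and extensions

### 6.1 Remaining gaps

At fixed $\alpha$, the two sides of Equation (4.1) differ by a factor $\log^3T$, and we do not know the best exponent. They also evaluate $T_\Phi$ at different multiples of $\varepsilon$. This matters when $T_\Phi$ grows exponentially: for a fixed Kullback–Leibler ball and fixed $\alpha$, we determine only that $\log n_\Phi$ has order $1/\varepsilon$. Theorem 4.3 does not say that every target set requires the extra logarithm. All lower bounds are worst-case statements for sufficiently large $J$.

### 6.2 Computation and constants

The constants are not optimized, and rounding discards any benefit from small within-stratum variances. Equation (3.6) contains $t^{O(\log t)}$ linear constraints. Restricting to selections with $|S|=1$, and taking $m$ of order $\log(1/\alpha)+L$, leaves polynomially many. The bound in Equation (D.1) then grows by a factor $L$, and the same proof gives $v_t=\log^2t\,\log(t/\alpha)/t$.

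### 6.3 Scope of the guarantee

The design needs repeated access to a chosen stratum whose mean stays fixed. It bounds the worst-case gap over a set. It does not estimate every $\Delta_Q$ or identify which strata are responsible.

## 7. Conclusion

For bounded outcomes and law-invariant target sets, the worst-case cost of certification is governed by $T_\Phi$, however many strata there are. One design attains this cost up to logarithmic factors and a constant rescaling of the gap, for all such sets together. The choice of set matters greatly. Chi-square robustness is nearly as cheap as one importance-weighted target, Kullback–Leibler robustness is exponentially expensive, and total-variation robustness at small gaps has no budget independent of $J$.

# Appendix

## A. Proof of the quantile representation and Table 1

Order the strata so that $\delta_1\le\dots\le\delta_J$, and put $P_j=p_1+\dots+p_j$. If $Q$ satisfies the constraints for $\phi$, summation by parts gives

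$$\Delta_Q=\delta_J-\sum_{j<J}(\delta_{j+1}-\delta_j)Q(\{1,\dots,j\})\ge\delta_J-\sum_{j<J}(\delta_{j+1}-\delta_j)\int_0^{P_j}\phi=\int_0^1G^{-1}\phi.$$

Equality holds for $q_j=\int_{P_{j-1}}^{P_j}\phi$. This target satisfies the constraints because $\phi$ is nonincreasing. $\square$

For the first two rows of Table 1, Cauchy–Schwarz gives $\omega_\Phi(v)\le\min\{1,\sqrt{(1+\rho)v}\}$. Equality holds when $\phi$ and $y$ are multiples of the indicator of $(0,1/(1+\rho))$.

For the lower bounds in the other rows, take $v<1$ and

$$y=\mathbf 1_{(0,v)},\qquad\phi=1-\gamma+(\gamma/v)\mathbf 1_{(0,v)},$$

so that $\int\phi y\ge\gamma$. This $\phi$ is permitted when $\gamma\le1$ and $\gamma$ is at most $(B-1)v^{1/r'}$, $\rho/\log(1/v)$, or $\rho$, respectively.

For the $L^r$ upper bound, Hölder's inequality gives $\int\phi y\le Bv^{1/r'}$. For the Kullback–Leibler upper bound, combine the entropy inequality with $e^{by}\le1+by+e^by^2$ to obtain

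$$\int\phi y\le\sqrt v+(\rho+e^bv)/b.$$

Now take $b=\log(1/v)-\log\log(1/v)$. $\square$

## B. Proof of the pilot calibration lemma

**Gate probabilities.** Fix a stratum with mean $\delta$, and put $M_t=\sum_{i\le t}(\delta-X_i)$. The increments are 1-sub-Gaussian. Ville's inequality for $\exp(\pm2bM_t-2b^2t)$ gives, for either sign and $a,b\ge0$,

$$\mathbb P(\exists t:\ \pm M_t\ge a+bt)\le e^{-2ab}.\tag{B.1}$$

Write $h=h_l$, $z=z_l$, and $s=s_l(\kappa)\ge1$. Since $S_t=zht+M_t$, Equation (B.1) gives

$$a_l\le e^{-2s(2-z)}\le e^{-s-2(1-z)}\quad(z<1),\qquad1-a_l\le e^{6-2z}\quad(\text{all }z).\tag{B.2}$$

The second bound is trivial for $z\le3$. It therefore also holds for $l=0$, where $a_0=0$ and $z\le2$.

**The pilot event.** By Hoeffding's inequality, a pilot mean misses its stratum mean by more than $h/4$ with probability at most $2e^{-4L}\le1/N$.

Consider an average of $n_0$ independent $[0,1]$ variables with common mean $\mu$. Chernoff bounds with parameters $\pm1$ place it in $[\mu/2-m/n_0,\ 2\mu+m/n_0]$, except with probability $2e^{-m}$. In the pilot, $m/n_0\le L/N_l$, and $|\mathcal K|\le e^{3L}$.

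Hence, with probability at least $1-4Le^{3L-m}$, the following hold for all $l$ and $\kappa$, with $\delta\sim G$:

$$\tfrac12\mathbb P(z\ge3/2)-\eta_l\le\hat g_l\le2g_l+\eta_l,\tag{B.3}$$

$$\tfrac12\mathbb E[e^{z-3/2}\mathbf 1\{z<1\}]-\eta_l\le\hat w_l\le2\mathbb E[e^{z-1}\mathbf 1\{z<3/2\}]+\eta_l.\tag{B.4}$$

We work on this event.

**Part (i).** By Equation (B.2), $f_l\le Ce^{-s}W$, where $W=\mathbb E[e^z\mathbf 1\{z<1\}]$. We have $W\le e$, and Equation (B.4) gives $W\le C(\hat w_l+\eta_l)$.

If the minimum in Equation (3.3) is $N_l$, then $f_l\le C/(LN_l)$. Otherwise

$$f_l\le C(\hat g_l-\eta_l)_+/L\le2Cg_l/L.$$

This proves (i) and fixes $C_F$.

**Part (ii).** Fix $\delta$ and put $R=\sup_{t\ge0}(h|M_t|-h^2t/4)$. Equation (B.1) gives $\mathbb P(R>r)\le2e^{-r/2}$, so $\mathbb ER\le4$.

If $z\le5/2$, the second inequality in Equation (3.4) holds once $h^2t\ge4(R+1)$. If $z>5/2$, then $z-9/4\ge z/10$, and the first inequality holds once $h^2t\ge10(s+R)/z$. All level-$l$ gates therefore stop within expected time $Ch_l^{-2}\{1+d_l(\delta)\}$, where

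$$d_l(\delta)=\max\{s_l(\kappa)/z:\ \kappa\in\mathcal K,\ z>5/2\}$$

and an empty maximum is zero. Since $N_lh_l^{-2}=N$, it remains to prove that $\sum_l\mathbb Ed_l(\delta)\le CL$ for $\delta\sim G$. We split on the value of $G(\delta)$, using $\mathbb P\{G(\delta)\le u\}\le u$.

*Case $G(\delta)\le8\eta_l$.* Here $d_l\le\log(e+LN_l)$. The total contribution is at most

$$\sum_l\min(1,24L/N_l)\log(e+LN_l)\le\sum_l\sqrt{24L/N_l}\,\log(e+LN_l)\le C\sqrt L\log(eL)\le CL.$$

*Case $G(\delta)>8\eta_l$.* Fix $\kappa$ with $z>5/2$. Equation (B.3) gives $\hat g_l-\eta_l\ge G(\delta)/4$.

Let $\delta'\sim G$ be independent, and put $z'=(\kappa-\delta')/h_l$ and $r_l=(\delta'-\delta)/h_l=z-z'$. On $\{z'<3/2\}$ we have $1<r_l\le z(1+|z'|)$, and hence $e^{z'}/z\le C/r_l$. Equation (B.4) now gives

$$\frac{\hat w_l+\eta_l}{z}\le CV_l(\delta),\qquad V_l(\delta)=\mathbb E_{\delta'}\big[r_l^{-1}\mathbf 1\{r_l>1\}\big]+\eta_l\mathbf 1\{\eta_l<1/8\}.$$

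Both parts of $V_l$ sum geometrically over $l$, so $\sum_lV_l(\delta)\le2$.

For $z\ge1$ and $b\ge0$, we have $z^{-1}\log(e+b)\le1+\log(e+b/z)$. Therefore

$$d_l(\delta)\le1+\log\{e+CLV_l(\delta)/G(\delta)\}.$$

By concavity, the sum of the right side over $l$ is at most $L+L\log\{e+2C/G(\delta)\}$. Its expectation is at most $CL$, because $\mathbb E\log\{1/G(\delta)\}\le1$. This proves (ii) and fixes $C_*$. $\square$

## C. Proof of coverage

Condition on a pilot satisfying Lemma 3.2. Fix a selection and consider an uninterrupted replicate. Sums over $k$ run over $S$, and $H=H_G$. Define

$$\Sigma=\sum_kh_k^2\,\mathbb Ea_{k+1}(\kappa_k,\delta).$$

If $z_k\ge1$, then $z_{k+1}\ge4$, and Equation (B.2) gives $a_{k+1}\ge1/2$. Conversely, $\mathbb Ea_{k+1}\le g_{k+1}+f_{k+1}$. Together with Lemma 3.2(i), these facts give

$$\tfrac12\sum_kh_k^2g_k(\kappa_k)\le\Sigma\le C\sum_kh_k^2G(\kappa_k)+C/N.\tag{C.1}$$

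**Mean.** Given the stratum, $\bar X$ is independent of the gates. The level means therefore telescope:

$$\mathbb E\sum_{l\le k}\bar Z_l(\kappa)=\mathbb E\{(\kappa-\delta)a_k(\kappa,\delta)\}.$$

This is at most $H(\kappa)$. For $z_k\ge0$, Equation (B.2) gives $z_k(1-a_k)\le3$, so $z_ka_k\ge(z_k-3)_+$. Negative values of $z_k$ contribute at least $-h_kf_k(\kappa)$. The displayed mean is therefore at least $H(\kappa-3h_k)-h_kf_k(\kappa)$.

Lemma 3.2(i) and Equation (C.1) give $\sum_kh_k^2f_k(\kappa_k)\le2C_F\Sigma+C_F/N$. Fix $\lambda=2C_F+1$. Then

$$\sum_kh_kH(\kappa_k-3h_k)+\Sigma-C/N\le\mathbb EU\le\sum_kh_kH(\kappa_k)+\lambda\Sigma.\tag{C.2}$$

**Variance.** We first show that, for each $\kappa$ and $k$,

$$\sum_{l\le k}\mathbb E\big[(1+z_l^4)\mathbf 1\{B_l(\kappa)\ne B'_{l-1}(\kappa)\}\big]\le C\{g_k(\kappa)+1/(LN_k)\}.\tag{C.3}$$

When $z_l\ge1$, the conditional probability of disagreement is at most

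$$(1-a_l)+(1-a_{l-1})\le2e^{6-z_l/2}.$$

The $z_l$ form a geometric sequence. These terms therefore sum to at most $C\mathbf 1\{z_k\ge1\}$.

When $z_l<1$, the conditional probability is at most $a_l+a_{l-1}$. The contribution is at most $f_l+256f_{l-1}$, with $f_0=0$. Lemma 3.2(i), together with $g_l\le g_k$ for $l\le k$, completes the proof of Equation (C.3).

Next, any numbers $y_k\in\{0\}\cup[1,\infty)$ satisfy

$$\Big(\sum_kh_ky_k\Big)^2\le3\sum_kh_k^2y_k^4.\tag{C.4}$$

To see this, let $k_0$ be the first index with $y_k\ne0$, and let $Y=\sum_kh_k^2y_k^4\ge h_{k_0}^2$. By Hölder's inequality, the left side is at most

$$Y^{1/2}\Big(\sum_{k\ge k_0}h_k^{2/3}\Big)^{3/2}\le3Y^{1/2}h_{k_0}\le3Y.$$

In a level-$l$ episode, apply Equation (C.4) with

$$y_k=(1+|\kappa_k-\bar X|/h_l)\,\mathbf 1\{B_l(\kappa_k)\ne B'_{l-1}(\kappa_k)\},\qquad k\in S,\ k\ge l.$$

We have $|Z_l(\kappa_k)|\le h_ly_k$. Given $\delta$, the first factor of $y_k$ is independent of the second and has fourth moment at most $C(1+z_l^4)$.

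Episodes are independent and $h_l^2/N_l=1/N$. By Equations (C.3) and (C.1), the $\bar Z$ part of $U$ therefore has variance at most

$$\frac CN\sum_kh_k^2\{g_k(\kappa_k)+1/(LN_k)\}\le\frac CN(\Sigma+1/N).$$

The $\bar B$ part has variance at most $\lambda^2\sum_kh_k^4\,\mathbb Ea_{k+1}/N_{k+1}=16\lambda^2\Sigma/N$. Hence $\operatorname{Var}U\le C(\Sigma+1/N)/N$. By Chebyshev's inequality, with probability at least $15/16$,

$$|U-\mathbb EU|\le4\sqrt{\operatorname{Var}U}\le\Sigma+C/N.\tag{C.5}$$

**Conclusion.** Combine Equations (C.1), (C.2), and (C.5) with $H(\kappa+b)\ge H(\kappa)+bG(\kappa)$ for $b\ge0$. For a sufficiently large universal $K$, the statistic $U$ then satisfies both inequalities in Equation (3.6) with $G'=G$. This fixes $K$.

By Markov's inequality, a replicate is interrupted with probability at most $1/16$. Each replicate is thus correct with probability at least $7/8$. Hoeffding's inequality bounds the failure probability of the median by $e^{-9m/32}$.

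There are at most $(|\mathcal K|+1)^L\le e^{3L^2}$ selections. Including the pilot, the total failure probability is at most

$$4Le^{3L-m}+e^{3L^2-9m/32}\le\alpha2^{-L}.\qquad\square$$

## D. Proof of the diameter bound and the main theorem

**Proof of Proposition 3.4.** Put $K'=2K+1$. For $0\le k\le L-1$, define

$$e_k=\max_{\kappa\in[-1,1]}\big[H_{G_2}(\kappa-K'h_k)-H_{G_1}(\kappa)\big]_+.$$

Then $e_0=0$. If $e_k>0$, its maximizer $\kappa$ satisfies $\kappa-K'h_k>-1$. We can therefore choose $\kappa_k\in\mathcal K$ in $[\kappa-(K+1)h_k,\ \kappa-Kh_k]$, and then

$$e_k\le H_{G_2}(\kappa_k-Kh_k)-H_{G_1}(\kappa_k+Kh_k).$$

Apply Equation (3.6) to the selection with $S=\{k:e_k>0\}$. Use its left inequality for $G_2$ and its right inequality for $G_1$. This gives

$$\sum_kh_ke_k\le2K/N.\tag{D.1}$$

In Equation (3.2), let $\kappa\in[-1,1]$ be optimal for $G_1$, and use $\kappa-K'h_k$ for $G_2$. It follows that

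$$I_{G_1}(u)-I_{G_2}(u)\le\psi(u):=\min_{0\le k\le L-1}(K'h_ku+e_k).$$

The function $\psi$ is concave and vanishes at zero. Thus $\psi(u)=K'\int_0^uy$, where $y$ is nonincreasing and takes values in $\{h_0,\dots,h_{L-1}\}$.

For $k\le L-2$, let $u_k$ be the measure of $\{u\in(0,1):y(u)\ge h_k\}$. Then

$$K'h_ku_k\le\psi(u_k)\le K'h_{k+1}u_k+e_{k+1}.$$

Hence $h_k^2u_k\le16h_{k+1}e_{k+1}/(3K')$. By Equation (D.1),

$$\int_0^1y^2\le h_{L-1}^2+\sum_{k\le L-2}h_k^2u_k\le\frac{16}N+\frac{32K}{3K'N}\le\frac{22}N.\qquad\square$$

**Proof of Theorem 3.1.** By Proposition 3.3, $G\in\mathcal C_L$ for all $L$ with probability at least $1-\alpha$. This proves (a).

Every $\phi\in\Phi$ is a nonnegative mixture of indicators $\mathbf 1_{(0,u)}$. Integrating Equation (3.7) against the mixing measure gives

$$\int(G_1^{-1}-G_2^{-1})\phi\le K'\int\phi y\le K'\omega_\Phi(22/N).$$

Take infima over $\phi$, and then exchange $G_1$ and $G_2$. By Equation (2.1), the stage-$L$ interval has length at most $C\omega_\Phi(16^{-L})$.

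The pilot and the $m$ replicates use between $N$ and $CmNL$ observations on every path. If $L$ is the last stage completed at time $t$, then

$$16^L\le t\le C16^LL\{\log(1/\alpha)+L^2\}.$$

So $16^{-L}\le Cv_t$, and Equation (2.1) gives (b). Before the first stage ends, $v_t\ge c$, and (b) again follows from Equation (2.1).

For the preassigned design, omit the pilot and the interruptions. Set $s_l=\log(e+LN_l)$, and give every family of gates its maximal number of coins. Lemma 3.2(i) holds by the first case of its proof, so Appendix C applies. A stage now uses at most $CmNL^2$ observations, which gives the extra factor $\log t$. $\square$

## E. Proof of the general lower bound and its corollary

**A testing inequality.** Take $P$ uniform and coin-valued outcomes. Let $\mathbb P_*$ be the law of the experiment when every $\delta_j=\varepsilon$. Let $\mathbb P_{G'}$ be its law when the $\delta_j$ are drawn independently from a law $G'$ with $\theta_\Phi(G')<0$.

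Choose $\phi\in\Phi$ with $\int G'^{-1}\phi<0$. Empirical quantile functions are bounded and converge almost everywhere, almost surely. By dominated convergence, the realized robust gap is negative with probability at least $1-\alpha$ once $J$ is large.

A valid procedure therefore certifies with probability at most $2\alpha$ under $\mathbb P_{G'}$, and at least $1/2$ under $\mathbb P_*$. For $\alpha\le0.1$, data processing gives

$$\mathrm{KL}(\mathbb P_*\Vert\mathbb P_{G'})\ge\tfrac12\log\frac1{8\alpha}\ge c\log(1/\alpha).\tag{E.1}$$

**Proof of Theorem 4.1.** Suppose $\omega_\Phi(v)>2\varepsilon$. Choose $\phi$ and $y$ with $\int\phi y>2\varepsilon$ and $\int y^2\le v$. By rearrangement, we may take $y$ nonincreasing. Let $G'$ have quantile function $\varepsilon-y/2$. Then $\theta_\Phi(G')<0$, and $G'$ is supported in $[-1/2,1/2]$.

The divergence from a coin with mean $\varepsilon$ to one with mean $d\in[-1/2,1/2]$ is at most $\frac43(\varepsilon-d)^2$. Let $n_j$ be the number of observations taken from stratum $j$. Convexity of relative entropy and the chain rule give

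$$\mathrm{KL}(\mathbb P_*\Vert\mathbb P_{G'})\le\sum_j\mathbb E_*n_j\cdot\tfrac13\int y^2\le nv/3.$$

Apply Equation (E.1) and take the supremum of $1/v$. $\square$

**Proof of Corollary 4.2.** Let $L\ge2$ be the first stage with $16^L>T$. Its interval has length at most $C\omega_\Phi(16^{-L})\le Cc\varepsilon$, which is less than $\varepsilon$ when $c$ is small enough. Certify when the lower endpoint is positive. Theorem 3.1(a) gives level $\alpha$ and power $1-\alpha$, and the stage costs in Appendix D give both upper bounds.

Finally, for $0<v<1$ and every $b>0$,

$$\sup_\phi\int_0^v\phi\le\omega_\Phi(v)\le b\sqrt v+\sup_\phi\int\phi\,\mathbf 1\{\phi>b\}.$$

So $\omega_\Phi(v)\to0$ as $v\to0$ exactly when $\Phi$ is uniformly integrable. This is equivalent to $T_\Phi(\varepsilon)<\infty$ for every $\varepsilon>0$. $\square$

## F. Proofs for chi-square balls

**Lemma F.1 (Information in one stratum).** Let $X_i$ be independent fair signs, and let $\tau$ be a bounded stopping time, possibly using independent randomness. For $h\le1/2$ and $u\le1/4$, put

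$$\Lambda_t=\tfrac12\prod_{i\le t}(1+hX_i)+\tfrac12\prod_{i\le t}(1-hX_i).$$

Then

$$-\mathbb E\log(1-u+u\Lambda_\tau)\le25u\,\mathbb E\min(1,h^4\tau^2).$$

*Proof.* Put $W_t=\sum_{i\le t}X_i$ and $\sigma=\tau\wedge\lfloor h^{-2}\rfloor$. We have $\Lambda_{t+1}=\Lambda_t(1+b_tX_{t+1})$, where

$$b_t=h\tanh(W_t\operatorname{artanh}h).$$

Since $|b_t|\le\min(1/2,\ 1.1h^2|W_t|)$, it follows that $-\frac12\log(1-b_t^2)\le h^4W_t^2$.

The process $W_t^4-6tW_t^2+3t^2+2t$ is a martingale. Thus $\mathbb EW_\sigma^4\le6\mathbb E(\sigma W_\sigma^2)$, and Cauchy–Schwarz gives $\mathbb EW_\sigma^4\le36\mathbb E\sigma^2$. Also $\mathbb EW_\sigma^4=\mathbb E\sum_{t<\sigma}(6W_t^2+1)$. With $\xi=\mathbb E\min(1,h^4\tau^2)$, we obtain

$$-\mathbb E\log\Lambda_\sigma\le h^4\,\mathbb E\sum_{t<\sigma}W_t^2\le6h^4\mathbb E\sigma^2\le6\xi.$$

Next, $\mathbb P(\tau>\sigma)\le\xi$. Use $\Lambda_\sigma\le2+2(\sqrt{\Lambda_\sigma}-1)^2$ and $\mathbb E(\sqrt{\Lambda_\sigma}-1)^2\le-\mathbb E\log\Lambda_\sigma$ to get

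$$\mathbb E[\Lambda_\sigma\mathbf 1\{\tau>\sigma\}]\le14\xi.$$

Concavity of the logarithm and $\Lambda_\tau\ge0$ give the pathwise bound

$$-\log(1-u+u\Lambda_\tau)\le-u\log\Lambda_\sigma+\frac{u\Lambda_\sigma}{1-u}\mathbf 1\{\tau>\sigma\}.$$

Taking expectations proves the lemma. $\square$

**Proof of Theorem 4.3.** Let $L_0=\lfloor\log_2\{1/(8\varepsilon)\}\rfloor$, so that $L_0\ge c\log(1/\varepsilon)$. For $1\le l\le L_0$, redefine $h_l$ and set

$$h_l=2^{l+2}\varepsilon\le\tfrac12,\qquad u_l=4^{-l}/\rho\le\tfrac14,\qquad\beta=u_lh_l^2=16\varepsilon^2/\rho.$$

Let $x$ equal $0$ with probability $1-u_l$, and $\pm h_l$ with probability $u_l/2$ each. Let $G_l$ be the law of $\varepsilon+(1-\varepsilon)x$.

With $\gamma=\sqrt{\rho u_l/2}\le1$, the density $\phi=1-\gamma+(2\gamma/u_l)\mathbf 1_{(0,u_l/2)}$ satisfies $\int(\phi-1)^2\le\rho$. Hence

$$\theta_\Phi(G_l)\le\varepsilon-(1-\varepsilon)\gamma h_l=\varepsilon-2\sqrt2\,\varepsilon(1-\varepsilon)<0.$$

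For large $J$, Equation (E.1) therefore holds for every $G_l$.

A coin with mean $\varepsilon+(1-\varepsilon)x$ can be generated from a coin with mean $x$ by replacing the outcome with $+1$ with probability $\varepsilon$. We may therefore reveal the underlying coins, which are fair under $\mathbb P_*$. The prior is a product, so the likelihood ratio factors over strata, and

$$c\log(1/\alpha)\le\sum_j\mathbb E_*\big[-\log(1-u_l+u_l\Lambda^{(j,l)}_{n_j})\big].\tag{F.1}$$

Here $\Lambda^{(j,l)}$ is the process of Lemma F.1 for stratum $j$ with $h=h_l$.

*Arbitrary designs.* Given the other strata's coin sequences and the private randomness, $n_j$ is a stopping time for stratum $j$. For every $t\ge1$,

$$\sum_lu_l\min(1,h_l^4t^2)=\beta t\sum_l\min\{(h_l^2t)^{-1},\,h_l^2t\}\le\tfrac83\beta t.$$

Sum Equation (F.1) over $l$ and apply Lemma F.1. This gives $L_0\log(1/\alpha)\le C\beta n$, which is the first bound.

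*Preassigned designs.* Now $n_j$ is independent of the coins. For deterministic $t$, let

$$k_l(t)=-\mathbb E_*\log(1-u_l+u_l\Lambda_t^{(j,l)}).$$

Clearly $k_l(t)\le2u_l$. The inequality $\log(1+w)\ge w-w^2$ for $w\ge-1/2$ also gives

$$k_l(t)\le u_l^2\operatorname{Var}\Lambda_t^{(j,l)}\le u_l^2\{(1+h_l^2)^t-1\}\le\beta t\,u_le^{h_l^2t}.$$

Indices with $h_l^2t\le l$ therefore contribute at most $\beta t\sum_ll(e/4)^l\le C\beta t$ to $\sum_ll\,k_l(t)$. If other indices exist, let $l_0$ be the smallest of them. They contribute at most

$$2\sum_{l\ge l_0}lu_l\le Cl_0u_{l_0}\le Cu_{l_0}h_{l_0}^2t=C\beta t.$$

Multiply Equation (F.1) by $l$ and sum. This gives $L_0^2\log(1/\alpha)\le C\beta n$, which is the second bound.

*Attainment.* When $1\le\rho\le1/\varepsilon$, Table 1 shows that $T$ has order $\rho/\varepsilon^2$ and $\log T$ has order $\log(1/\varepsilon)$. Corollary 4.2 gives both matching upper bounds when $\log(1/\alpha)\ge\log^2(1/\varepsilon)$. $\square$

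**Proof of Remark 4.4.** Let $G'$ be the law on $\{-1,1\}$ with mean $\varepsilon$. Moving half of the target's weight onto the negative strata stays inside the ball and makes the gap negative. So $\theta_\Phi(G')<0$.

The laws $\mathbb P_*$ and $\mathbb P_{G'}$ agree on the event that no stratum is drawn twice. A repeat has probability at most $n^2/(2J)$. For large $J$, it follows that $1/2\le2\alpha+n^2/(2J)$, and hence $n\ge\sqrt{J/2}$. $\square$
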